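# Optimal rank tests of fit for extreme-value copulas under strong dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme-value copulas with a common value τ of Kendall's tau can be very hard to tell apart. This paper studies the largest power that a rank-based goodness-of-fit test can have when τ → 1 as the sample size n grows, at any relative speed. The problem reduces to testing the shape of a univariate density, with effective sample size n·min{1, n(1−τ)}². Ranks are as informative about this shape as a direct sample if and only if n(1−τ) → ∞. When n(1−τ) → 0, optimal tests count three permutation patterns. The power envelope is found explicitly in both regimes. As a consequence, the sample size needed to separate two regular families either lies between the orders $(1-\tau)^{-2/3}$ and $o\{(1-\tau)^{-1}\}$, or is of order at least $(1-\tau)^{-2}$. For the Gumbel–Hougaard and Galambos families, with both error rates set at 5%, it is asymptotic to $c(1-\tau)^{-2}$ with c ≈ 1001.

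## 1. Introduction

Consider a random sample of size $n$ from a continuous pair $(X,Y)$ with unknown margins. Suppose that its copula is of extreme-value type, so that
$$
C(u,v)=(uv)^{A\{\log(v)/\log(uv)\}}
$$
for some Pickands dependence function $A$. In applications, $A$ is often taken from the Gumbel–Hougaard, Galambos or Hüsler–Reiss family, and the choice is checked from the ranks of the data.

Genest, Kojadinovic, Nešlehová and Yan [8] developed a test for this purpose from the estimators of Genest and Segers [10]. Their simulations revealed how difficult the task is. With Gumbel–Hougaard data and $\tau=0.5$, the Galambos family was rejected in 10.8% of samples of size 5000, and in 97.3% of samples of size 40 000. They traced this to the similarity of the Pickands functions, and noted some improvement as $\tau$ rises. These findings do not say what the best test could do. Is the difficulty due to the statistic, to the use of ranks, or to the models themselves?

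Related work leaves this question open. Genest and Nešlehová [9] describe structural links between the Gumbel–Hougaard and Galambos families, and Kamnitui *et al.* [13] bound the Pickands functions having a given tau. Optimality results for copula goodness-of-fit tests are given by Gayraud and Tribouley [7] and Can *et al.* [4], and pattern-based tests are studied by Baringhaus and Grübel [2]. For Gaussian copulas, the efficiency of ranks follows from Hoff *et al.* [12] and Segers *et al.* [15]. In general, however, information bounds are only implicit [3, Section 4.7]. Moreover, this asymptotic theory does not let the null copula approach perfect dependence, where the limit of the empirical copula process degenerates.

The aim of this paper is to answer the question when $\tau\to1$. The answer turns out to depend on the pair of families. Gumbel–Hougaard and Galambos copulas are intrinsically close, and ranks lose nothing in comparing them. Gumbel–Hougaard and Hüsler–Reiss copulas could be separated with a bounded sample if the margins were known, but ranks require a sample of order $(1-\tau)^{-2/3}$.

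Section 2 introduces the profile of an extreme-value copula. Power envelopes are given in Section 3, and tests that approach them are described in Section 4. Sample sizes are derived in Section 5. All proofs are in the appendices.

## 2. The profile of an extreme-value copula

### 2.1. Definition

Let $(U,V)$ have copula $C$, and put $S=-\log U$ and $T=-\log V$. Then $\Pr(S>s,T>t)=e^{-\ell(s,t)}$, where $\ell(s,t)=(s+t)A\{t/(s+t)\}$. Assume that $A$ is twice continuously differentiable on $(0,1)$. For $b>0$, define $\Lambda$ by
$$
\ell(s,se^{bx})=se^{b\Lambda(x)},
$$
and set $F=\Lambda'$ and $f=\Lambda''$. By differentiation, $S$ and $\xi=b^{-1}\log(T/S)$ have joint density
$$
j_{b,f}(s,x)=e^{b\Lambda(x)-\rho}\,[\,f(x)+b(\rho-1)F(x)\{1-F(x)\}\,],\qquad \rho=se^{b\Lambda(x)}. \tag{1}
$$
Thus $\xi$ has density $f$, and $\tau=4\mathrm E(e^{-\rho})-1=1-b\int F(1-F)$. These facts restate results of Capéraà *et al.* [5] and Ghoudi *et al.* [11].

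The density $f$ obtained for $b=1-\tau$ will be called the *profile* of $C$. It is *standardized*, meaning that
$$
\int xf(x)\,dx=0,\qquad \int F(1-F)\,dx=\mathrm E(\xi_1-\xi_2)_+=1,
$$
where $\xi_1,\xi_2,\ldots$ are independent with density $f$.

Conversely, let $f$ be any density with finite mean such that $bF(1-F)\le f$, and put $\Lambda(x)=\int_{-\infty}^xF$. Then (1) is a density. The corresponding law of $(S,T)=(S,Se^{b\xi})$ is denoted $P_{b,f}$. If $f$ is centered, this law comes from an extreme-value copula. Translating $f$ multiplies $T$ by a constant and so leaves the ranks unchanged.

### 2.2. Regular families

Let $G(x)=Me^{-|x|/M}$, where the constant $M$ may be enlarged whenever convenient. Let $\mathcal F_M$ be the set of positive, continuously differentiable densities such that
$$
\sqrt f+|(\sqrt f)'|\le G,\qquad F(1-F)\le Mf .
$$
Consider a family $\mathcal C=\{C_b\}$ of extreme-value copulas indexed by $b=1-\tau$. It is *regular* if, for some $b_0>0$, the profiles $f_b$, $0<b\le b_0$, can be completed by a *limit profile* $f_0$ in such a way that:

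**(A)** $f_b\in\mathcal F_M$ for all $b\in[0,b_0]$;

**(B)** $\sqrt{f_b(x)}$ is continuously differentiable on $[0,b_0]\times\mathbb R$, and $|\partial_b\sqrt{f_b}|\le G$.

By (1), every standardized member of $\mathcal F_M$ is the limit profile of a regular family. Appendix E shows that the Gumbel–Hougaard, Galambos and Hüsler–Reiss families are regular. The first two have a standard logistic limit profile, and the third has limit profile $\mathcal N(0,\pi)$.

## 3. Asymptotic power envelope

Fix a regular family $\mathcal C$ and $\alpha\in(0,1)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. For a copula $C^*$, define the power envelope
$$
\beta_n(C^*)=\sup\Big\{\mathrm E_{C^*}\phi:\ \phi\text{ is a rank test of sample size }n,\ \ \sup_{C\in\mathcal C}\mathrm E_C\phi\le\alpha\Big\}.
$$
Tests may be randomized. The level is required over the whole family and in finite samples.

Let $b_n\to0$ and $\lambda_n=nb_n$. Let $C_n^*$ be an extreme-value copula with tau equal to $1-b_n$ and profile $f_n^*\in\mathcal F_M$. Say that $C_n^*$ has *direction $g$ at rate $\delta_n\to0$* if
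$$
\delta_n^{-1}\big(\sqrt{f_n^*}-\sqrt{f_{b_n}}\big)\to\tfrac12 g\sqrt{f_0}
$$
pointwise, the left-hand side being bounded in absolute value by $G$.

Two measures of information are needed. For the first, let $l_1=-f_0'/f_0$ and $l_2=-1-xf_0'/f_0$ be the location and scale scores. Let $g^\perp$ be the residual of $g$ after projection on their span in $L^2(f_0)$, and set
$$
I(g)=\int (g^\perp)^2f_0 .
$$
The classical envelope for testing the location–scale family of $f_0$ from a direct sample is $\Phi\{\sqrt{I(g)}-z_\alpha\}$. Because profiles are standardized, $I(g)=0$ only if $g=0$.

For the second, let $d_1,d_2$ be the lower and upper spacings of a sample of size three from $f$, and put
$$
\mu(f)=(\mu_{231},\mu_{312},\mu_{321})(f)=\tfrac16\,\mathrm E(d_1^2,\ d_2^2,\ d_1d_2).
$$
Its derivative at $f_0$ in direction $g$ is $\dot\mu(g)=\frac12\mathrm E\{(d_1^2,d_2^2,d_1d_2)g(\xi_1)\}$. With $\sigma$ ranging over $\{231,312,321\}$, set
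$$
J(g)=\frac2{27}\sum_\sigma\frac{\dot\mu_\sigma(g)^2}{\mu_\sigma(f_0)} .
$$

**Theorem 1.**

(a) *If $\lambda_n\to\infty$ and $C_n^*$ has direction $g$ at rate $n^{-1/2}$, then*
$$
\beta_n(C_n^*)\to\Phi\{\sqrt{I(g)}-z_\alpha\}.
$$

(b) *If $\lambda_n\to\lambda\in(0,\infty)$ and $C_n^*$ has direction $g\ne0$ at rate $n^{-1/2}$, then*
$$
\limsup\beta_n(C_n^*)<\Phi\{\sqrt{I(g)}-z_\alpha\}.
$$
*The rate $n^{-1/2}$ is nevertheless attainable: for each $\beta<1$ and all large $c$, alternatives with direction $cg$ satisfy $\liminf\beta_n\ge\beta$.*

(c) *If $\lambda_n\to0$, $n\lambda_n^2\to\infty$ and $C_n^*$ has direction $g$ at rate $(n\lambda_n^2)^{-1/2}$, then*
$$
\beta_n(C_n^*)\to\Phi\{\sqrt{J(g)}-z_\alpha\}.
$$

The effective sample size is thus $n\min(1,\lambda_n)^2$. When it stays bounded, the limit is no longer Gaussian. Let $\Pi(m;f_0,f^*)$ be the power of the Neyman–Pearson test of level $\alpha$ for three independent Poisson variables whose means are $2m\mu(f_0)/27$ under the null hypothesis and $2m\mu(f^*)/27$ under the alternative.

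**Theorem 2.** *If $n^3b_n^2\to m\in(0,\infty)$ and $f_n^*\to f^*$ pointwise, then $\beta_n(C_n^*)\to\Pi(m;f_0,f^*)$.*

## 4. Tests that approach the envelope

Let $R_i$ and $R_i'$ be the ranks of $S_i$ and $T_i$. They are the ranks of $X_i$ and $Y_i$ in decreasing order. Let $\tau_n$ be the sample value of Kendall's tau.

### 4.1. A score test for the case $\lambda_n\to\infty$

Choose $\gamma\in C_c^\infty(\mathbb R)$ of unit norm in $L^2(f_0)$ and orthogonal to $1,l_1,l_2$. By integration by parts, the orthogonality means that
$$
\int\gamma f_0=\int\gamma'f_0=\int x\gamma'f_0=0. \tag{2}
$$
Choose also $w\in C_c^\infty(0,1)$ with $\int w^2=1$. Put $\varpi(u)=-(1-u)\log(1-u)$ and $\kappa(u,v)=w(u)\gamma\{v/\varpi(u)\}$, and define
$$
W_n(b)=\sum_{i=1}^n\kappa\Big(\frac{R_i}n,\frac{R_i'-R_i}{nb}\Big),\qquad Z_n(b)=\frac{W_n(b)-\mathrm E_{C_b}W_n(b)}{\sqrt n}.
$$
The test proceeds as follows.

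1. Round $1-\tau_n$ to the grid $\{e^{k/\sqrt n}:k\in\mathbb Z\}$ and call the result $\hat b$.
2. If $\hat b\in(0,b_0]$, compute $Z_n(\hat b)$. The centering depends only on the null family and can be evaluated by simulation.
3. Reject if $Z_n(\hat b)>z_\alpha$.

The limiting power is $\Phi(\int w\int\gamma gf_0-z_\alpha)$. It is arbitrarily close to the envelope when $w$ approximates 1 and $\gamma$ approximates $g^\perp/\sqrt{I(g)}$. Exact centering allows $\lambda_n$ to diverge arbitrarily slowly.

### 4.2. A pattern test for the case $\lambda_n\to0$

Let $N_\sigma$ be the number of triples of observations whose $T$-values, listed in increasing order of $S$, form the pattern $\sigma$. In the setting of Theorem 1(c), the envelope is attained by rejecting for large values of
$$
\sum_\sigma\frac{\dot\mu_\sigma(g)}{\mu_\sigma(f_0)}\Big\{N_\sigma-\frac2{27}n^3(1-\tau_n)^2\mu_\sigma(f_0)\Big\}. \tag{3}
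$$
In the setting of Theorem 2, it is attained by applying the Poisson likelihood ratio test to the three counts.

## 5. Sample sizes

Let $\mathcal C^*=\{C_b^*\}$ be a second regular family, with profiles $f_b^*$. Given $\beta\in(\alpha,1)$, let $N(\tau)$ be the smallest $n$ such that $\beta_n(C^*_{1-\tau})\ge\beta$.

**Theorem 3.** *The following statements hold as $\tau\to1$.*

(a) *If $\mu(f_0)\ne\mu(f_0^*)$, then $N(\tau)\sim m^{1/3}(1-\tau)^{-2/3}$, where $m$ is the unique root of $\Pi(m;f_0,f_0^*)=\beta$.*

(b) *If $f_0\neq f_0^*$, there exist an integer $k\ge2$ and constants $c,c'>0$ such that*
$$
c(1-\tau)^{-2/3}\le N(\tau)\le c'(1-\tau)^{-k/(k+1)}.
$$

(c) *If $f_0=f_0^*$ and $g=\partial_b\log(f_b^*/f_b)|_{b=0}$, then*
$$
(1-\tau)^2N(\tau)\to\{z_\alpha+\Phi^{-1}(\beta)\}^2/I(g)\in(0,\infty].
$$

Part (a) applies to the Hüsler–Reiss family against either of the other two, because
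$$
\mu(\text{logistic})=\Big(\frac{\pi^2}6-1,\ \frac{\pi^2}6-1,\ 2-\frac{\pi^2}6\Big),\qquad
\mu\{\mathcal N(0,\pi)\}=\Big(\frac\pi3-\frac{\sqrt3}4,\ \frac\pi3-\frac{\sqrt3}4,\ \frac{\sqrt3}2-\frac\pi6\Big). \tag{4}
$$
Here the divergence of $N(\tau)$ is due to the ranks. With known margins, one could test whether $\log(T/S)$ is logistic, as it is under every Gumbel–Hougaard copula. A bounded sample would then detect the Hüsler–Reiss alternative.

Part (c) covers the comparison singled out in [8].

**Corollary.** *For testing the Gumbel–Hougaard family against a Galambos copula, or conversely,*
$$
N(\tau)\sim\frac{\{z_\alpha+\Phi^{-1}(\beta)\}^2}{I\,(1-\tau)^2},\qquad I=4-\frac{\pi^2}3-\frac9{\pi^2+3}\approx0.01081 .
$$
*The same equivalence holds if the margins are known and all tests are allowed.*

Two effects combine. The families share their limit profile, so they differ only at order $1-\tau$. In addition, a change of parameter absorbs 98.5% of the squared norm $4-\pi^2/3$ of the first-order difference computed in Appendix E. For $\alpha=1-\beta=0.05$, the constant in front of $(1-\tau)^{-2}$ is about 1001.

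## 6. Conclusion

Under strong dependence, testing an extreme-value family amounts to testing the shape of its profile. Ranks do this without loss exactly when $n(1-\tau)\to\infty$. The gain in power with $\tau$ seen in [8] cannot continue indefinitely, since $N(\tau)\to\infty$ for every pair of regular families.

The formulas are asymptotic, and no error bound at moderate $\tau$ is claimed. Taken at face value for the Gumbel–Hougaard and Galambos families at $\tau=0.5$, they give a best power of about 23% when $n=300$, and 95% power when $n\approx4000$. This suggests that the small-sample failure reported in [8] is intrinsic, while the very large sample sizes reported there could be much reduced by a directed test.

Two problems remain open. The exact envelope is not determined when $n(1-\tau)$ has a finite positive limit. Also, condition (A) excludes profiles with polynomial tails, such as the limit profile of the Student extreme-value family.

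## Appendix A: Preliminary results

The index $n$ is often dropped from $b_n$ and $\lambda_n$, and $K$ denotes a generic constant. The variable $\zeta=\log S$ has density $p(y)=\exp(y-e^y)$, and $\log T=\zeta+b\xi$. In the *product model* $P^0_{b,f}$, the variables $\zeta\sim p$ and $\xi\sim f$ are independent.

**Lemma 1.** *Let $f,\tilde f\in\mathcal F_M$, $b\le1/(2M)$ and $|\sqrt f-\sqrt{\tilde f}|\le\delta G$. Then, in $L^2(ds\,dx)$,*
$$
\big\|\sqrt{j_{b,f}}-e^{-s/2}\sqrt f\big\|\le Kb,\qquad
\big\|\sqrt{j_{b,f}}-\sqrt{j_{b,\tilde f}}-e^{-s/2}\big(\sqrt f-\sqrt{\tilde f}\big)\big\|\le Kb\delta .
$$

*Proof.* On the convex set $\{a\ge0,\ 0\le v\le\sqrt M u,\ u>0\}$, consider
$$
\Psi(s;a,u,v)=e^{(a-\rho)/2}\{u^2+b(\rho-1)v^2\}^{1/2}-e^{-s/2}u,\qquad\rho=se^a .
$$
The expression in braces is at least $u^2/2$. Direct differentiation gives, in $L^2(ds)$,
$$
\|\Psi\|\le K(a+b)u,\quad\|\partial_u\Psi\|\le K(a+b),\quad\|\partial_v\Psi\|\le Kb,\quad\|\partial_a\Psi\|\le Ku .
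$$
Take $a=b\Lambda(x)\le Kb(1+|x|)$, $u=\sqrt{f(x)}$ and $v=[F(x)\{1-F(x)\}]^{1/2}$. The first claim follows on integrating over $x$.

Define $\tilde a,\tilde u,\tilde v$ likewise from $\tilde f$. As $|F-\tilde F|\le K\delta G^2$, we have $|a-\tilde a|\le Kb\delta$. Since $\sqrt F$ and $\sqrt{1-F}$ are the $L^2$ norms of $\sqrt f$ on two half-lines, the triangle inequality gives $|v-\tilde v|\le K\delta G$. Integrating the gradient of $\Psi$ along the segment between the two triples yields the second claim. ∎

Two consequences will be used.

**(F1)** If $\sqrt n\,b\to0$, samples of size $n$ from $P_{b,f}$ and $P^0_{b,f}$ are at total variation distance $o(1)$, uniformly in $f\in\mathcal F_M$. This applies whenever $\lambda$ is bounded.

**(F2)** Suppose that $b\to0$, that $f_n,\tilde f_n\in\mathcal F_M$ and $f_n\to f_0$, and that $\sqrt n(\sqrt{\tilde f_n}-\sqrt{f_n})$ is dominated by $G$ and tends to $\tilde g\sqrt{f_0}/2$. Then
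$$
\sqrt n\big(\sqrt{j_{b,\tilde f_n}}-\sqrt{j_{b,f_n}}\big)\to\tfrac12\tilde g\,e^{-s/2}\sqrt{f_0}\quad\text{in }L^2 .
$$
By Le Cam's lemmas [14], the two sampling laws are mutually contiguous, and the log-likelihood ratio is asymptotically normal with variance $\int\tilde g^2f_0$. For bounded $\psi$, the normal limit of $n^{-1/2}\sum\{\psi(S_i,\xi_i)-\mathrm E\psi\}$ is shifted under the second law by $\iint\psi\tilde g\,e^{-s}f_0$.

Next, the density of $(\zeta,\xi)$ under $P_{b,f}$ is at most $KG(x)^2$. Two observations can be discordant only if $|\zeta_1-\zeta_2|\le b|\xi_1-\xi_2|$. Hence
$$
\Pr(\text{observations 1 and 2 are discordant}\mid\zeta_1,\xi_1)\le Kb(1+|\xi_1|). \tag{5}
$$
The variance formula for $U$-statistics then gives
$$
\mathrm{var}(\tau_n)\le K(b^2/n+b/n^2) \tag{6}
$$
for any copula with tau $1-b$ and profile in $\mathcal F_M$. The bound is trivial for $b>b_0$, so it holds throughout $\mathcal C$.

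**Lemma 2.** *Suppose that $n^2b_n\to\infty$. Let $\phi_n$ be rank tests with asymptotic level at most $\alpha$ under $C_{b_n'}$ whenever $b_n'/b_n\to1$. Then $\liminf\beta_n(C_n^*)\ge\liminf\mathrm E_{C_n^*}\phi_n$.*

*Proof.* Choose $\epsilon_n\to0$ with $\epsilon_n^2\min(n,n^2b_n)\to\infty$. Multiply $\phi_n$ by the indicator of $\{|1-\tau_n-b_n|\le\epsilon_nb_n\}$. By (6), the probability of this event tends to 1 under $C_n^*$. It tends to 0 uniformly over the copulas $C_{b'}$ with $|b'-b_n|>2\epsilon_nb_n$. The new test therefore has size at most $\alpha+o(1)$ over $\mathcal C$. Multiplying it by a factor $1-o(1)$ gives level $\alpha$. ∎

Now let $\mathcal E$ be an event determined by the ranks of $k$ labeled observations, which implies that the graph of their discordant pairs is connected. Let $N_{\mathcal E}$ count the ordered $k$-tuples of distinct observations that satisfy $\mathcal E$. With $y_1=0$, put
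$$
\mu_{\mathcal E}(f)=\int_{\mathbb R^{k-1}}\Pr\{\text{the points }(y_j,y_j+\xi_j),\ j\le k,\text{ satisfy }\mathcal E\}\,dy_2\cdots dy_k .
$$
For the patterns 231, 312 and 321, the admissible gaps between $y_1<y_2<y_3$ fill regions of area
$$
\tfrac12\{\min(\xi_1,\xi_2)-\xi_3\}_+^2,\qquad\tfrac12\{\xi_1-\max(\xi_2,\xi_3)\}_+^2,\qquad(\xi_1-\xi_2)_+(\xi_2-\xi_3)_+ .
$$
Their expectations are the numbers $\mu_\sigma(f)$ of Section 3.

**Lemma 3.** *Consider $P^0_{b,f}$ with $f\in\mathcal F_M$ and $\lambda$ bounded. Put $c_k=\int p^k=(k-1)!/k^k$.*

(a) *We have $\mathrm EN_{\mathcal E}=n\lambda^{k-1}\{c_k\mu_{\mathcal E}(f)+O(1/n)\}$ and $\mathrm{var}\,N_{\mathcal E}=O(n\lambda^{k-1})$. The constants depend on $f$ only through bounds on finitely many moments.*

(b) *Let $\lambda\to0$, $f=f_n\to f_\infty$ and $\nu=2n\lambda^2/27$. If $\nu\to\nu_\infty\in(0,\infty)$, the counts $N_\sigma$ converge to independent Poisson variables with means $\nu_\infty\mu_\sigma(f_\infty)$. If $\nu\to\infty$, the variables $\{N_\sigma-\nu\mu_\sigma(f_n)\}/\sqrt\nu$ converge to independent $\mathcal N\{0,\mu_\sigma(f_\infty)\}$ variables.*

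Limits of this type for close tuples are classical; see Silverman and Brown [16].

*Proof.* Connectedness forces $|\zeta_j-\zeta_1|\le2b\sum_i|\xi_i|$. Substituting $\zeta_j=\zeta_1+by_j$ gives the mean, because $p$ is bounded and Lipschitz and $b=O(1/n)$. Disjoint tuples are independent. Two overlapping tuples that satisfy $\mathcal E$ form a connected set of $j\in\{k,\ldots,2k-1\}$ points, and the expected number of such sets is $O(n\lambda^{j-1})$. This proves (a).

For (b), fix $a\in(0,1)^3$ and retain each triple of pattern $\sigma$ independently with probability $a_\sigma$. Let $N_a$ be the number retained. The Chen–Stein bound [1] states that the total variation distance from $N_a$ to the Poisson law with the same mean is at most $(B_1+B_2)/\mathrm EN_a$. Here $B_1$ sums the products of the retention probabilities over overlapping pairs of triples, and $B_2$ sums the joint probabilities over distinct overlapping pairs. As $B_1=O(n\lambda^4)$ and $B_2=O(n\lambda^3)$, the distance is $O(\lambda)$.

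For finite $\nu_\infty$, the claim follows from $\Pr(N_a=0)=\mathrm E\prod_\sigma(1-a_\sigma)^{N_\sigma}$.

If $\nu\to\infty$, then $(N_a-\mathrm EN_a)/\sqrt\nu$ is asymptotically normal with variance $\sum a_\sigma\mu_\sigma$. Given the counts, $(N_a-\sum a_\sigma N_\sigma)/\sqrt\nu$ is asymptotically normal with variance $\sum a_\sigma(1-a_\sigma)\mu_\sigma$. Dividing characteristic functions, any limit point $V$ of the standardized counts satisfies $a^\top V\sim\mathcal N(0,\sum a_\sigma^2\mu_\sigma)$. As $a$ ranges over an open set, this determines all moments of $V$, and hence its law. ∎

Finally, let $\mathcal E_k$ be the event that $S_1<S_j$ and $T_1>T_j$ for $j=2,\ldots,k+1$. Then
$$
\mu_{\mathcal E_k}(f)=\chi_k(f):=\int\Lambda^kf .
$$
If $f$ is standardized, then $\chi_1(f)=1$. Since $1-\tau_n=4N_{\mathcal E_1}/\{n(n-1)\}$, Lemma 3(a) gives $(1-\tau_n)/b=1+O_P\{(n\lambda)^{-1/2}\}$. Thus, if $\lambda$ is bounded and $n\lambda\to\infty$,
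$$
\begin{aligned}
\Xi_k&:=N_{\mathcal E_k}-c_{k+1}n^{k+1}(1-\tau_n)^k\chi_k(f_0)\\
&\phantom{:}=c_{k+1}n\lambda^k\{\chi_k(f)-\chi_k(f_0)\}+O_P\big(\sqrt{n\lambda^k}\big).
\end{aligned}\tag{7}
$$
Under the null hypothesis, $\chi_k(f_b)-\chi_k(f_0)=O(b)$. For $K$ large, the test that rejects when $|\Xi_k|>K(n\lambda_n^k)^{1/2}$ therefore meets the level condition of Lemma 2.

## Appendix B: Proof of Theorem 1(a)

*Upper bound.* Write $g-g^\perp=al_1+cl_2$ and $b'=be^{c/\sqrt n}$, and let
$$
\tilde f_n(x)=(b/b')\,f_{b'}\{(x-a/\sqrt n)\,b/b'\}. \tag{8}
$$
Under $P_{b,\tilde f_n}$, the ranks have the same law as under $C_{b'}\in\mathcal C$. By (A) and (B), the sequence $\tilde f_n$ has direction $al_1+cl_2$ at rate $n^{-1/2}$. Indeed, the derivative in $b$ contributes only $O(\sqrt n|b'-b|)=o(1)$.

By (F2), the log-likelihood ratio of $P_{b,f_n^*}$ to $P_{b,\tilde f_n}$ is asymptotically normal with variance $I(g)$. The Neyman–Pearson lemma gives $\limsup\beta_n\le\Phi\{\sqrt{I(g)}-z_\alpha\}$.

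*Linearization.* Work under $C_b$ with $b\to0$ and $\lambda\to\infty$. Put $u_i=1-e^{-S_i}$, $v_i=\varpi(u_i)\xi_i$ and $\psi_i=\kappa(u_i,v_i)=w(u_i)\gamma(\xi_i)$. Note that $\varpi(u_i)=p(\zeta_i)$. We claim that
$$
\mathrm{var}\Big\{W_n(b)-\sum_i\psi_i\Big\}=o(n). \tag{9}
$$
By the Efron–Stein inequality [6], it suffices to show that deleting observation $n$, while keeping the normalizing constants fixed, changes the variable in braces by $o(1)$ in $L^2$.

For $i<n$, let $I_i=\mathbf 1(S_n<S_i)$ and $J_i=\mathbf 1(T_n<T_i)-I_i$. Given $(\zeta_n,\xi_n)=(y,x)$ and $\xi_i=x'$, the variable $J_i$ is the signed indicator of an interval of values of $\zeta_i$. This interval has $y$ as an endpoint and signed length $b(x'-x)$. The density of $(\zeta,\xi)$ is dominated by $KG^2$ and converges to $pf_0$, uniformly in its first argument. Hence, for bounded continuous $\vartheta$,
$$
\frac1\lambda\sum_{i<n}J_i\,\vartheta(\zeta_i,\xi_i)-p(\zeta_n)\int(x'-\xi_n)\,\vartheta(\zeta_n,x')f_0(x')\,dx'\to0\quad\text{in }L^2 . \tag{10}
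$$
Indeed, given observation $n$, the mean of this difference tends to zero and is bounded by $K(1+|\xi_n|)$. Its conditional variance is at most $K(1+|\xi_n|)/\lambda$, by (5).

Since $R_n'-R_n=-\sum_{i<n}J_i$, the choice $\vartheta=1$ shows that
$$
\big(R_n/n,\ (R_n'-R_n)/\lambda\big)-(u_n,v_n)\to0\quad\text{in probability}. \tag{11}
$$
The summand of index $n$ in (9) therefore tends to zero in $L^2$.

Let $(\hat u_i,\hat v_i)$ be the arguments of $\kappa$ for observation $i$ after the deletion. They do not depend on observation $n$. Put $\epsilon_i=\min(1,|\hat u_i-u_i|+|\hat v_i-v_i|+1/\lambda)$. As $\kappa$ is smooth with compact support, the other summands change in total by
$$
\frac1n\sum_{i<n}I_i\,\partial_1\kappa(u_i,v_i)+\frac1\lambda\sum_{i<n}J_i\,\partial_2\kappa(u_i,v_i)+O\Big\{\sum_{i<n}\Big(\frac1n+\frac{|J_i|}\lambda\Big)\epsilon_i\Big\}.
$$
By (5) and (11), the remainder has mean at most $K\,\mathrm E\{\epsilon_1(1+|\xi_1|)\}\to0$. Its fourth moment is bounded, because $\sum|J_i|$ is conditionally binomial with mean at most $K\lambda(1+|\xi_n|)$. It thus tends to zero in $L^2$. Furthermore,
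$$
\partial_1\kappa(u_i,v_i)=w'(u_i)\gamma(\xi_i)-\frac{w\varpi'}{\varpi}(u_i)\,\xi_i\gamma'(\xi_i),\qquad
\partial_2\kappa(u_i,v_i)=\frac w\varpi(u_i)\,\gamma'(\xi_i).
$$
The first sum tends to zero in $L^2$ by the law of large numbers, the asymptotic independence of $\zeta$ and $\xi$, and (2). The second does so by (10) and (2). This proves (9), and hence
$$
Z_n(b)=n^{-1/2}\sum_i(\psi_i-\mathrm E\psi_i)+o_P(1)\rightsquigarrow\mathcal N(0,1). \tag{12}
$$

*Estimation of $b$.* We use Le Cam's discretization device. Let $b'=be^{c_n/\sqrt n}$, where $c_n\to c$ is deterministic. Expansion (12) for $Z_n(b')$ holds under $C_{b'}$, and so under $C_b$ by contiguity.

Its summands $\psi_i'=w(u_i)\gamma(\xi_ib/b')$ differ from $\psi_i$ uniformly by $O(n^{-1/2})$. Moreover, the $L^2$ convergence in (F2) gives
$$
\sqrt n\,(\mathrm E_{C_{b'}}\psi_1'-\mathrm E_{C_b}\psi_1')\to c\int w\int\gamma l_2f_0=0 .
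$$
Therefore $Z_n(b')=Z_n(b)+o_P(1)$. By (6), $\sqrt n\log(\hat b/b)=O_P(1)$, so only boundedly many grid points matter. It follows that $Z_n(\hat b)=Z_n(b)+o_P(1)$.

The test thus has asymptotic level $\alpha$ along every null sequence with $b\to0$ and $\lambda\to\infty$. By (F2), its power under $C_n^*$ tends to $\Phi(\int w\int\gamma g^\perp f_0-z_\alpha)$. A dense subspace meets any closed subspace of finite codimension in a dense set. Hence $\gamma$ can approximate $g^\perp/\sqrt{I(g)}$ when $I(g)>0$, and Lemma 2 completes the proof. If $I(g)=0$, the constant test suffices. ∎

## Appendix C: Proof of Theorem 1(b)

By (F1), we may work in the product model.

*Strict loss.* Suppose that along a subsequence, rank tests $\phi_n$ of level $\alpha$ have limiting power $\Phi\{\sqrt{I(g)}-z_\alpha\}$. Since $\sqrt n\,b\to0$, the alternative and the null sequence (8) are both mutually contiguous with samples from $P^0_{b,f_0}$. Their log-likelihood ratio equals
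$$
\Gamma_n=n^{-1/2}\sum_i g^\perp(\xi_i)
$$
up to a constant and $o_P(1)$. The Neyman–Pearson lemma then forces
$$
\phi_n-\mathbf 1\big\{\Gamma_n>z_\alpha\sqrt{I(g)}\big\}\to0 \tag{13}
$$
in probability under $P^0_{b,f_0}$.

Choose $B$ such that $g^\perp$ is not almost everywhere constant on $[-B,B]$. Call observation $i$ *free* if:

- $|\xi_i|\le B$;
- no other $\zeta_j$ lies within $2bB$ of $\zeta_i$;
- no $\zeta_j+b\xi_j$ with $|\xi_j|>B$ lies within $bB$ of $\zeta_i$.

As $p$ and $\lambda$ are bounded, this has probability at least some $c>0$. So with probability at least $c/2$, there are at least $cn/2$ free observations.

Condition on all the $\zeta_i$, on the set of free indices, and on the non-free $\xi_i$. The ranks are then fixed, while the free $\xi_i$ are independent with law $f_0$ conditioned on $[-B,B]$. When there are at least $cn/2$ of them, the conditional law of $\Gamma_n$ is asymptotically normal, with variance between two positive constants. Its conditional mean is bounded in probability. This contradicts (13).

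*Attainability of the rate.* Let $F,\Lambda$ correspond to $f_0$, and put $\dot F(x)=\int_{-\infty}^xgf_0$ and $\dot\Lambda(x)=\int_{-\infty}^x\dot F$. By integration by parts, the derivative of $\chi_k$ in direction $g$ is
$$
\dot\chi_k(g)=k\int\Lambda^{k-1}(\dot\Lambda f_0-F\dot F)\,dx .
$$
Suppose that it vanishes for every $k\ge1$. The image of $(\dot\Lambda f_0-F\dot F)\,dx$ under the strictly increasing map $\Lambda$ has exponential tails and zero moments, so it is zero. Then $\dot\Lambda/F$ is constant, and $\dot F$ is a multiple of $f_0$. Standardization gives $\int\dot F=0$, whence $g=0$.

Thus $\dot\chi_k(g)\ne0$ for some $k$. In direction $cg$, equation (7) gives
$$
\Xi_k/\sqrt n=c\,c_{k+1}\lambda^k\dot\chi_k(g)+O_P(1).
$$
The last term has an asymptotic bound free of $c$, because the moments of $f_n^*$ converge to those of $f_0$. Lemma 2 concludes the proof. ∎

## Appendix D: Proof of Theorems 1(c) and 2

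Here $\lambda\to0$, and we again work in the product model.

*Attainment.* For Theorem 2, the inequality $\liminf\beta_n\ge\Pi$ follows from Lemmas 2 and 3(b).

For Theorem 1(c), replacing $1-\tau_n$ by the true value of $b$ changes (3) by $O_P\{\nu(n\lambda)^{-1/2}\}=o_P(\sqrt\nu)$. Also, $\sqrt\nu\{\mu(f_b)-\mu(f_0)\}\to0$. The vector of terms in braces in (3), divided by $\sqrt\nu$, is thus asymptotically normal with covariance $\mathrm{diag}\,\mu(f_0)$. Its mean is zero along null sequences and $\sqrt{2/27}\,\dot\mu(g)$ under the alternative. Lemma 2 gives the lower bound on $\beta_n$.

*Reduction of the upper bound.* It suffices to consider the simple null hypothesis $C_{b_n}$. Write $f^{(0)}=f_{b_n}$ and $f^{(1)}=f_n^*$. In both theorems,
$$
\big|\sqrt{f^{(1)}}-\sqrt{f^{(0)}}\big|\le\delta G,\qquad n\lambda^2\delta^2=O(1),
$$
with $\delta=\delta_n$ or $\delta=1$. For $\omega\in(0,1)$, let $H_\omega(P,Q)=\int dP^{1-\omega}dQ^\omega$ be the Hellinger transform, and put
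$$
\Delta(x,y)=(1-\omega)x+\omega y-x^{1-\omega}y^\omega\le(\sqrt x-\sqrt y)^2\le(x-y)^2/x .
$$
Let $\Delta_n=\sum_\sigma\Delta\{\mu_\sigma(f^{(0)}),\mu_\sigma(f^{(1)})\}=O(\delta^2)$. We show below that the transform $H_{\omega,n}$ of the two laws of the ranks satisfies
$$
H_{\omega,n}\ge\exp(-\nu\Delta_n)-o(1). \tag{14}
$$

The right-hand side converges to the transform of the Poisson or Gaussian limit of the counts. Conversely, $H_\omega$ increases on passing to a statistic and is upper semicontinuous under weak convergence. So $H_{\omega,n}$ converges to that same value for every $\omega$.

It follows that the likelihood ratio $L_n$ of the ranks converges in null distribution to the likelihood ratio of the limit experiment [14]. Any test of level $\alpha$ has power at most $c\alpha+1-\mathrm E\min(L_n,c)$ for every $c>0$. Taking for $c$ the Neyman–Pearson critical value of the limit experiment gives the required upper bound.

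To prove (14), we reveal enough extra information to break the sample into independent clusters, while keeping the gaps inside small clusters hidden. Changes of $o(1)$ in total variation alter $H_{\omega,n}$ by $o(1)$ and will be made freely.

*Step 1: clusters.* Relabel the observations so that $S_1<\cdots<S_n$; the original labels carry no information. With $S_0=0$, the spacings $D_j=S_j-S_{j-1}$ are independent exponential variables with rates $n+1-j$. Put
$$
\eta=\lambda^{3/4},\qquad r=\lambda^{1/5},\qquad B=\lambda^{-1/8},\qquad h_j=\frac\eta n\Big(\frac j{n+1-j}\Big)^{1/2}.
$$
For $j\ge2$, call $D_j$ *short* if $D_j\le h_j$, and *long* otherwise. A spacing is short with probability at most $(n+1-j)h_j\le\eta$. A *cluster* is a maximal run of observations joined by short spacings.

Let $\mathcal G_0$ record $D_1$, the indices of the short spacings, and the values of the long ones. Given $\mathcal G_0$, the short spacings are independent, with densities $\{1+O(\eta)\}/h_j$ on $[0,h_j]$.

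Let $i'$ be the larger of $i-2$ and the first index of the cluster of $i$. Set $\bar s_i=\mathrm E(S_{i'}\mid\mathcal G_0)$, which is constant on each cluster of size at most three. Then
$$
\mathrm E(S_i-\bar s_i)^2\le2\sum_{j\le i}h_j^2\le2\eta^2\,i\,\mathrm E(S_i)/n^2 .
$$
We have $\sum_i\mathrm E(S_i)/i\le K$. By the linear lower bound for uniform order statistics, $\min_i nS_i/i$ is bounded away from zero in probability. Hence
$$
\sum_i(\bar s_i/S_i-1)^2=O_P(\eta^2). \tag{15}
$$
Splitting the values of $j$ and $n+1-j$ into dyadic blocks shows that $\mathrm E\max_jS_j\{(n+1-j)/j\}^{1/2}\le K$. As $\lambda/\eta=o(r)$, we have, with probability tending to 1,
$$
bS_j\le rh_j\quad\text{and}\quad\bar s_j\le2S_j\quad\text{for all }j. \tag{16}
$$

*Step 2: two modifications.* For $f\in\mathcal F_M$, the Hellinger distance from the law of $\xi$ to that of $c\xi$ is at most $K|c-1|$. Its distance to the law of $(e^{b\xi}-1)/b$ is $O(b)$. Both bounds follow from the mean value theorem and the bound on $(\sqrt f)'$; for the second, the range $|x|>b^{-1/4}$ has exponentially small mass.

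By conditioning on the $S_i$ and using (15) and $nb^2\to0$, we may therefore replace $T_i=S_ie^{b\xi_i}$ under both hypotheses by
$$
T_i=S_i+b\bar s_i\xi_i .
$$

Call $i$ an *outlier* if $|\xi_i|>B$. Replace $f^{(1)}$ by the density that equals $f^{(0)}$ outside $[-B,B]$ and is proportional to $f^{(1)}$ inside. The squared Hellinger cost for the whole sample is $O(n\delta^2e^{-2B/M})=o(1)$.

Let $\mathcal G$ record $\mathcal G_0$, together with the indices and $\xi$-values of the outliers. It has the same law under both hypotheses. Given $\mathcal G$, the remaining $\xi_i$ are independent with density $\bar f^{(0)}$ or $\bar f^{(1)}$, the bar denoting conditioning on $[-B,B]$.

The truncation changes the relevant moments by $O(\lambda)$, and their differences between the hypotheses by $O(\delta\lambda)$. Since both profiles are standardized, $\mathrm E(\xi_1-\xi_2)_+$ differs by only $O(\delta\lambda)$ between $\bar f^{(0)}$ and $\bar f^{(1)}$.

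*Step 3: a more informative experiment.* Call a cluster *exposed* if it has at least four points, or if it is separated from some outlier $i$ by at most $|\xi_i|$ long spacings. Reveal $\mathcal G$, all spacings and $\xi$-values in exposed clusters, and the order of the $T$-values within every other cluster.

These data determine the ranks with probability tending to 1. Indeed, under (16) each long spacing has length at least $b/r$ on the logarithmic scale. Also $|\log(T_i/S_i)|\le3b|\xi_i|$, because $b\max_i|\xi_i|=o_P(1)$. A discordant pair $i,k$ is thus separated by at most $6r\max(|\xi_i|,|\xi_k|)$ long spacings. As $rB\to0$, any pair within this range either lies in one cluster, or contains an outlier and spans only exposed clusters. In both cases its order is revealed.

Given $\mathcal G$, the data from different clusters are independent. Writing $1-e_c$ for the conditional Hellinger transform of cluster $c$, we obtain
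$$
H_{\omega,n}\ge\mathrm E\prod_c(1-e_c)-o(1). \tag{17}
$$

*Step 4: contributions of the clusters.* An exposed cluster has $e_c\le K\delta^2|c|$. The expected number of points in exposed clusters is at most
$$
4n\eta^3+3n\,\mathrm E\{(2|\xi|+1)\mathbf 1(|\xi|>B)\}=o(n\lambda^2).
$$
Their total contribution to $\sum e_c$ is $o_P(1)$.

For an unexposed cluster, $e_c$ is the sum of $\Delta$ over the pairs of pattern probabilities. Singletons contribute nothing. For a short spacing $D_j$ in a cluster with common value $\bar s$, put $t_j=b\bar s/h_j$. By (16), we may assume that $t_j\le2r$, so that $2Bt_j<1$.

In a cluster of size two, the probability of discordance given the two $\xi$-values is
$$
t_j(\xi_1-\xi_2)_+\{1+O(\eta)\}.
$$
Its mean is of exact order $t_j$, and by Step 2 it differs between the hypotheses by $O(t_j\delta\eta)$. Thus $e_c\le K\delta^2\eta^2$. There are $O_P(n\eta)$ such clusters, and they contribute $O_P(n\delta^2\eta^3)=o_P(1)$.

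Consider a cluster of size three, with spacings $D_j,D_{j+1}$. The numbers $t_j$ and $t_{j+1}$ differ by a factor of at most 2. By the area computation in Appendix A, each $\sigma\in\{231,312,321\}$ has null probability $t_jt_{j+1}\{\mu_\sigma(f^{(0)})+O(\eta)\}$. The difference between the hypotheses is
$$
t_jt_{j+1}\{\mu_\sigma(f^{(1)})-\mu_\sigma(f^{(0)})+O(\delta\eta)\}.
$$
These three patterns contribute $t_jt_{j+1}\{\Delta_n+o(\delta^2)\}$ to $e_c$.

The probability of 213 is that of discordance of the first pair, minus those of 312 and 321. It is of exact order $t_j$ and differs between the hypotheses by $O\{\delta t_j(\eta+t_j)\}$. The same holds for 132, and the probability of 123 is obtained by complementation. These three patterns contribute $O(\delta^2r^3)$ per cluster. Their total is $O_P(n\eta^2\delta^2r^3)=o_P(1)$, since $\eta^2r^3=\lambda^{21/10}$.

*Step 5: summation.* By (15), the sum of $t_jt_{j+1}$ over unexposed clusters of size three is at most $\{1+o_P(1)\}V_n$, where
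$$
V_n=\sum_{j=2}^{n-1}\mathbf 1(D_j\le h_j,\ D_{j+1}\le h_{j+1})\frac{b^2S_{j-1}^2}{h_jh_{j+1}} .
$$
By independence of the spacings,
$$
\mathrm EV_n\le b^2\sum_j(n+1-j)^2\,\mathrm E(S_{j-1}^2)\sim n^3b^2\int_0^1(1-u)^2\log^2(1-u)\,du=\nu .
$$
The terms $e_c$ of unexposed clusters tend to zero uniformly. Step 4 therefore gives
$$
\prod_c(1-e_c)\ge\exp(-V_n\Delta_n)-o_P(1).
$$
Both the product and the exponential lie in $[0,1]$. Taking expectations and applying Jensen's inequality in (17) proves (14). ∎

## Appendix E: Proof of Theorem 3 and its corollary

The envelope $\beta_n$ is nondecreasing in $n$, because observations can be discarded.

For (a), the function $\Pi$ is continuous in $m$, with limits $\alpha$ at 0 and 1 at infinity. It is also strictly increasing. Indeed, increasing $m$ adds an independent unbounded term to the log-likelihood ratio, so no test that ignores this term has the Neyman–Pearson form. The claim follows from Theorem 2.

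For (b), the lower bound follows from Theorem 2 with $m$ small. For the upper bound, $\Lambda(\xi)$ has exponential tails, so the moments $\chi_k(f)$ determine its quantile function $\Lambda\circ F^{-1}$. The derivative of the latter is $u(F^{-1})'(u)$, which determines a centered $f$.

Hence $\chi_k(f_0)\ne\chi_k(f_0^*)$ for some $k$, and $k\ge2$ because $\chi_1=1$ for both profiles. By (7) and Lemma 2, the envelope exceeds $\beta$ once $n\lambda^k=n^{k+1}(1-\tau)^k$ is a sufficiently large constant.

For (c), take $n\sim c/b^2$. Then $\lambda\to\infty$, and by (B) the copula $C_b^*$ has direction $\sqrt c\,g$ at rate $n^{-1/2}$. Theorem 1(a) gives the result. ∎

*The three families.* The logit of the distribution function of $\log(T/S)$ at $z=\log(t/s)$ is $z+\log(\partial_t\ell/\partial_s\ell)$. For the Gumbel–Hougaard family, $\ell=(s^{1/b}+t^{1/b})^b$ and this logit is $z/b$. Every profile is therefore standard logistic.

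The Galambos and Hüsler–Reiss families are given, respectively, by
$$
\ell=s+t-(s^{-1/\varepsilon}+t^{-1/\varepsilon})^{-\varepsilon},\qquad
\ell=s\Phi(\varepsilon/2-z/\varepsilon)+t\Phi(\varepsilon/2+z/\varepsilon).
$$
The distribution function $F_\varepsilon$ of $\varepsilon^{-1}\log(T/S)$ has logit
$$
k_\varepsilon(x)=\varepsilon x+\log Q_\varepsilon(x)-\log Q_\varepsilon(-x),
$$
where $Q_\varepsilon(x)=1-(1+e^x)^{-1-\varepsilon}$ in the first case and $Q_\varepsilon(x)=\Phi(x+\varepsilon/2)$ in the second.

In the first case, with $u=\log(1+e^x)$,
$$
Q_\varepsilon'/Q_\varepsilon=(1+\varepsilon)(1-e^{-u})/(e^{(1+\varepsilon)u}-1).
$$
In the second, $Q_\varepsilon'/Q_\varepsilon$ is an inverse Mills ratio. So in both cases, uniformly in $\varepsilon\in[0,1]$, the derivative $k_\varepsilon'$ is bounded away from zero. Moreover $k_\varepsilon'$, $k_\varepsilon''$, $\partial_\varepsilon k_\varepsilon$ and $\partial_\varepsilon k_\varepsilon'$ are continuous with at most polynomial growth.

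The density is $F_\varepsilon(1-F_\varepsilon)k_\varepsilon'$, and its square root is $\sqrt{k_\varepsilon'}/\{2\cosh(k_\varepsilon/2)\}$. The bounds in (A) and (B) follow, with $\varepsilon$ in place of $b$. They persist after standardization, because $b/\varepsilon=\int F_\varepsilon(1-F_\varepsilon)$ is positive and continuously differentiable on $[0,1]$. Setting $\varepsilon=0$ and standardizing gives the stated limit profiles.

To obtain (4), note that $\sum_\sigma\mu_\sigma=\mathrm{var}(\xi)/2$, and that $\mu_{231}=\mu_{312}$ for symmetric $f$. For the logistic law,
$$
\mu_{321}=\int_0^1\log(u)\log(1-u)\,du=2-\pi^2/6 .
$$
For $\mathcal N(0,\pi)$, we have $\mu_{321}=2\pi\,\mathrm E(Z_+Z_+')=\sqrt3/2-\pi/6$, where $Z,Z'$ are standard normal with correlation $-1/2$.

*Proof of the corollary.* Let $F$ be the logistic distribution function. For the Galambos family, differentiating $k_\varepsilon$ gives
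$$
\partial_\varepsilon F_\varepsilon|_{\varepsilon=0}=F\log F-(1-F)\log(1-F).
$$
The corresponding score is $g_0=2+\log\{F(1-F)\}$. As $db/d\varepsilon=1$ at zero, the function $g$ of Theorem 3(c) equals $\pm g_0$ up to a multiple of $l_2$.

By symmetry, $l_1$ is orthogonal to $g_0$ and $l_2$. Furthermore,
$$
\int g_0^2f_0=4-\frac{\pi^2}3,\qquad
\int g_0l_2f_0=\int x(1-2F)f_0=-1,\qquad
\int l_2^2f_0=\frac{\pi^2+3}9 .
$$
This gives the value of $I$.

Finally, $a=0$ in (8) for this direction. The least favorable null sequence then has the same margins as the alternative, so the upper bound of Appendix B applies to all tests with known margins. ∎

## References

[1] Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: The Chen–Stein method. *Ann. Probab.* **17** 9–25.

[2] Baringhaus, L. and Grübel, R. (2025). Pattern-based tests for two-dimensional copulas. *Bernoulli* **31** 3034–3059.

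[3] Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press.

[4] Can, S.U., Einmahl, J.H.J. and Laeven, R.J.A. (2020). Goodness-of-fit testing for copulas: A distribution-free approach. *Bernoulli* **26** 3163–3190.

[5] Capéraà, P., Fougères, A.-L. and Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas. *Biometrika* **84** 567–577.

[6] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

[7] Gayraud, G. and Tribouley, K. (2009). A test of goodness-of-fit for the copula densities. arXiv:0902.4842.

[8] Genest, C., Kojadinovic, I., Nešlehová, J. and Yan, J. (2011). A goodness-of-fit test for bivariate extreme-value copulas. *Bernoulli* **17** 253–275.

[9] Genest, C. and Nešlehová, J.G. (2017). When Gumbel met Galambos. In *Copulas and Dependence Models with Applications* 83–93. Springer.

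[10] Genest, C. and Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas. *Ann. Statist.* **37** 2990–3022.

[11] Ghoudi, K., Khoudraji, A. and Rivest, L.-P. (1998). Propriétés statistiques des copules de valeurs extrêmes bidimensionnelles. *Canad. J. Statist.* **26** 187–197.

[12] Hoff, P.D., Niu, X. and Wellner, J.A. (2014). Information bounds for Gaussian copulas. *Bernoulli* **20** 604–622.

[13] Kamnitui, N., Genest, C., Jaworski, P. and Trutschnig, W. (2019). On the size of the class of bivariate extreme-value copulas with a fixed value of Spearman's rho or Kendall's tau. *J. Math. Anal. Appl.* **472** 920–936.

[14] Le Cam, L. and Yang, G.L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer.

[15] Segers, J., van den Akker, R. and Werker, B.J.M. (2014). Semiparametric Gaussian copula models: Geometry and efficient rank-based estimation. *Ann. Statist.* **42** 1911–1940.

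[16] Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* **15** 815–825.
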